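# Incentive Limits of Fair Online Power Allocation Policies for EV Fast Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oversubscribed fast charging stations (FCSs) divide a power cap according to requests that the electric vehicles (EVs) declare themselves. Progressive filling, adopted for this purpose as Fair-Opap-C by Saner, Soh, and Varvitsiotis, cannot be manipulated within one time-slot. This paper asks whether an EV can gain energy over its session by asking for less, and whether another policy could prevent this. We consider a conventional FCS with $n$ ports, an arbitrary time-varying cap, and no waiting for ports. Charge curves are non-increasing and satisfy a slope condition, and true requests never exceed the energy still needed. We prove that the incentive ratio of Fair-Opap-C, the largest factor by which misreporting can increase an EV's energy, is exactly $2-1/n$. Our main result is a gap among deterministic online policies that guarantee each EV an equal share of the cap, up to its request. Equal Share, which wastes unused shares, has ratio 1. Every such policy that passes an unused share on, even once in one truthful run, is manipulable. For $n\ge3$ its ratio is at least $2-3/\sqrt{n-1}$, and at least $2-5/(n-2)$ if it is envy-free in each slot. Passing on only a fixed fraction of each unused share raises the ratio to at least $n-1$. If curves may rise, or EVs may wait for a port, the bound $n-1$ applies to every policy in this class that passes shares on.

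## I. Introduction

A fast charging station whose ports can draw more than its grid connection supplies must ration power. The amount an EV can absorb depends on its state of charge through a *charge curve*, which the station usually does not know. Online policies therefore work from the requests that EVs send in each time-slot.

Saner, Soh, and Varvitsiotis [1] develop a fairness theory for such policies. Their policy Fair-Opap-C meets small requests in full and divides the rest of the cap evenly. It is envy-free, Pareto efficient, and proportional in every slot, and under a slope condition on the curves it is envy-free over the session. Their benchmark Equal Share (ES) is also envy-free, but leaves unused shares idle.

These guarantees take the requests at face value. An EV that asks for less than it can absorb draws exactly what it is given, so metering does not expose it. Such a request looks harmless, since Fair-Opap-C keeps no account from which the EV could be repaid. The batteries, however, keep one. Energy that an EV declines goes to its neighbors, who then leave sooner. Meanwhile the EV stays on the high part of its own curve and can recover its deficit when power is plentiful. We determine how much this is worth, and show that a gain of nearly the same size is unavoidable for any policy that guarantees and reuses equal shares.

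### A. Related Work

Within one slot, progressive filling is the uniform rule of Sprumont [2], which is strategyproof. When demands vary but are fixed in advance, applying it separately in each round remains strategyproof, as noted by Freeman et al. [3]. Manipulation in that literature comes from the memory of the mechanism. For indivisible items, Aleksandrov and Walsh [4] show that strategyproof non-wasteful online mechanisms must be memoryless.

The closest work is by Fikioris, Agarwal, and Tardos [5]. They study dynamic max-min fairness, which equalizes cumulative allocations, and bound its worst-case gain from misreporting between $\sqrt2$ and $3/2$. They also prove a bound of 2 for weighted users and coalitions. Our upper bound adapts their potential function, the total over-allocation caused by a deviation [5, Lemma 3.4].

In these works, and in recent studies of credit fairness [6] and of sequential allocation with private demands [7], demand does not depend on earlier service. Here it does, so even a memoryless policy can be manipulated. Narayana and Kash [8] study agents with fixed resource proportions who leave after a finite amount of work. Gerding et al. [9] design truthful EV charging mechanisms that use payments. The incentive ratio is due to Chen, Deng, and Zhang [10]. We know of no earlier incentive bound for charge-curve dynamics, and no earlier gap theorem of the kind proved below.

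### B. Contributions

For conventional FCSs with tapering curves and no waiting (Assumptions 1 and 2), we establish the following.

- We determine the incentive ratio of Fair-Opap-C for every number of ports and every depth of taper. Its supremum over tapers is $2-1/n$.
- We prove that a deterministic online policy that guarantees equal shares either agrees with ES on all truthful runs or has ratio at least $2-O(n^{-1/2})$. For envy-free policies the bound is $2-O(1/n)$. The policy may use its whole history.
- We show that a natural interpolation between ES and Fair-Opap-C has ratio at least $n-1$ at every intermediate setting, for $n\ge3$.
- We show that if rising curves or a waiting line are allowed, the bound in the gap theorem becomes $n-1$, for $n\ge 3$.

Sec. II sets up the model. Sec. III treats Fair-Opap-C, Sec. IV proves the gap, and Sec. V relaxes the assumptions. Secs. VI and VII discuss the results and conclude. Proofs are collected in the Appendix.

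## II. Preliminaries

We write $[z]^+=\max(z,0)$ and choose units in which the slot length and the port rating both equal 1.

### A. System Model and Problem Setting

The FCS has $n\ge2$ ports and a cap $C_t\in(0,n]$ in slot $t$. EV $j$ has an arrival slot, an energy demand $E_j>0$, and a charge curve $\Psi_j:[0,\infty)\to(0,1]$, expressed as a function of the energy $z$ received since connection. Its true request is
$$\psi_j(z)=\min\{\Psi_j(z),\,E_j-z\}.$$
Given power $p$, it moves from $z$ to
$$G_j(z,p)=z+\min\{\psi_j(z),p\},$$
and it leaves on reaching $E_j$. The set of connected EVs is $\mathcal E_t$. We write $E_j=\infty$ for a demand too large to affect the finitely many slots under consideration.

This is the model of [1], except that the request is truncated at the remaining demand. The truncation matters only near departure, and Sec. III accounts for it.

**Assumption 1 (Tapering curves).** Each $\Psi_j$ is non-increasing, and $z+\Psi_j(z)$ is non-decreasing.

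The second part is the slope condition of [1, Theorem 3]. We say that EV $j$ has *taper ratio* $\Psi_j(0)/\Psi_j(E_j)$.

**Assumption 2 (No waiting).** Each EV connects in its arrival slot, and at most $n$ EVs are connected in any slot of the runs being compared.

A *policy* is a deterministic rule that sees the caps, connected sets, and reported requests up to the current slot. Given reports $r_j$, it returns $0\le p_j\le r_j$ with $\sum_jp_j\le C_t$. Fair-Opap-C returns $p_j=\min\{r_j,\omega\}$ [1, Appendix A], where
$$\omega=\sup\Big\{w:\ \sum_{j\in\mathcal E_t}\min\{r_j,w\}\le C_t\Big\}\in(0,\infty]. \tag{1}$$
ES returns $p_j=\min\{r_j,C_t/|\mathcal E_t|\}$.

### B. Incentives over the Charging Session

**Definition 1 (Share-Respecting and Recycling Policies).** A policy is *share-respecting* if it always gives $p_j\ge\min\{r_j,C_t/|\mathcal E_t|\}$. It *recycles* if it gives some EV more than $C_t/|\mathcal E_t|$ in some slot of some truthful run.

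A share-respecting policy that does not recycle agrees with ES on all truthful runs. Envy-freeness refers to the per-slot criterion of [1]. We use only one consequence of it, that equal requests receive equal power.

In a *manipulation*, one EV $i$ replaces its requests by arbitrary numbers in $[0,1]$, while the others report truthfully. Let $x_{j,t}$ and $y_{j,t}$ be the energy of EV $j$ after slot $t$ in the truthful and the manipulated run. We call $[y_j-x_j]^+$ the *lead* of $j$ and $[x_j-y_j]^+$ its *lag*.

**Definition 2 (Incentive Ratio).** The incentive ratio $\rho$ of a policy is the supremum of $y_{i,t}/x_{i,t}$ over all instances, all manipulations by an EV $i$, and all slots $t$ from its connection onward.

A policy with $\rho=1$ is *truthful*. The following bounds fix the scale.

**Proposition 1.** Under Assumptions 1 and 2, ES is truthful, and every share-respecting policy has $\rho\le n$.

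*Proof.* See Appendix A.

## III. Fair-Opap-C: Exact Incentive Ratio

Call an EV *rationed* in a slot if it receives less than its request.

**Theorem 1.** Under Assumptions 1 and 2, Fair-Opap-C has the following properties.

1. If the manipulating EV has taper ratio at most $\kappa$, then in every slot
$$\frac{y_{i,t}}{x_{i,t}}\le 1+\frac{(\kappa-1)(n-1)}{\kappa n-1}. \tag{2}$$
Equality is attained for all $n\ge2$ and $\kappa\ge1$. Hence $\rho=2-1/n$.
2. If a coalition $\mathcal K$ misreports, then $\sum_j[y_{j,t}-x_{j,t}]^+\le\sum_{i\in\mathcal K}x_{i,t}$.
3. An EV cannot gain by itself unless, in the truthful run, it is rationed after a slot in which it was fully served. In particular, it cannot gain if, after it connects, no EV arrives and the cap never falls.

*Proof.* See Appendix B.

The worst manipulation has three stages. The EV first *lends*, declining its share so that the others move ahead. It then *catches up* while power is plentiful, at a time when its truthful self would already be tapering. Finally it *collects*: when power becomes scarce, the others have left.

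If requests are not truncated, as in [1], part of the power allocated in an EV's last slot may go undelivered. The proof then bounds $y_{i,t}$ by the right side of (2) times $x_{i,t}$, plus the energy lost in this way during the truthful session of $i$. That additive term is at most one slot of port power per departure.

## IV. From Equal Share to Progressive Filling

ES is truthful and wasteful, while Fair-Opap-C wastes nothing and has ratio close to 2. One would expect a trade-off between them, with a little recycling costing a little truthfulness. This section shows that for large $n$ the first recycled unit already incurs almost the whole cost.

### A. A Gap for All Recycling Policies

**Theorem 2.** Under Assumptions 1 and 2, every share-respecting policy that recycles has $\rho>1$. For $n\ge3$,
$$\rho\ge2-\frac{3}{\sqrt{n-1}}. \tag{3}$$
If the policy is also envy-free in every slot, then
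$$\rho\ge2-\frac{5}{n-2}. \tag{4}$$

*Proof.* See Appendix C.

Theorems 1 and 2 show that the best ratio of an envy-free, share-respecting policy that recycles is $2-\Theta(1/n)$.

The proof turns one act of recycling into a dilemma. That act lets some EV give a neighbor a lead, however small. The lead can be passed to slowly charging EVs, for whom a little energy is a long time, so that they leave much earlier in the manipulated run. Consider the truthful run, where they are still present. If the policy wastes much of their shares, their early departure creates large leads for other EVs, which the first manipulator collects. If it recycles their shares, then a fast EV can pose as a slow one and lend.

### B. Leaky Progressive Filling

Alg. 1 returns a fraction $\theta$ of each unused share to the remaining EVs. It is share-respecting and envy-free for every $\theta\in[0,1]$. It equals ES at $\theta=0$ and Fair-Opap-C at $\theta=1$.

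> **Algorithm 1: Leaky progressive filling.**
> 1. Set $\mathcal U\leftarrow\mathcal E_t$ and $\omega\leftarrow C_t/|\mathcal E_t|$.
> 2. While the smallest request $r_j$ in $\mathcal U$ is at most $\omega$, set $p_j\leftarrow r_j$ and remove $j$ from $\mathcal U$. If $\mathcal U$ is now empty, stop. Otherwise set $\omega\leftarrow\omega+\theta(\omega-r_j)/|\mathcal U|$.
> 3. Give $\omega$ to every EV left in $\mathcal U$.

**Theorem 3.** Under Assumptions 1 and 2, Alg. 1 has $\rho\ge n-1$ for every $n\ge3$ and every $\theta\in(0,1)$.

*Proof.* See Appendix D.

The ratio is thus 1 at one endpoint, below 2 at the other, and within 1 of the largest possible value everywhere between. When a policy leaks, a departure frees more power than the departing EV was using, so leads can grow. Under Fair-Opap-C, truthful EVs cannot increase the total lead.

## V. Rising Curves and Waiting Lines

Some charge curves rise before they taper, and the simulations in [1] let EVs wait for a port. The bound $2-1/n$ does not survive either extension, and a different recycling policy cannot restore it.

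**Theorem 4.** Let $n\ge3$, and consider a share-respecting policy that recycles on an instance satisfying Assumptions 1 and 2. Its incentive ratio is at least $n-1$ in each of the following models:

1. curves may rise, with $z+\Psi_j(z)$ still non-decreasing;
2. EVs that find all ports occupied wait in a first-come-first-served line.

ES remains truthful in both.

*Proof.* See Appendix E.

## VI. Results and Discussion

Table I summarizes the bounds. All lower bounds use only under-reporting.

**Table I.** Incentive ratios of deterministic share-respecting policies, $n\ge3$.

| Policy | Assumptions 1 and 2 | Rising curves or waiting line |
|---|---|---|
| ES | $1$ | $1$ |
| Fair-Opap-C | $2-1/n$ | $\ge n-1$ |
| Alg. 1, $0<\theta<1$ | between $n-1$ and $n$ | $\ge n-1$ |
| Any envy-free policy that recycles | $\ge 2-5/(n-2)$ | $\ge n-1$ |
| Any policy that recycles | $\ge 2-3/\sqrt{n-1}$ | $\ge n-1$ |

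For the ten-port station of [1], (2) gives $22/13\approx1.69$ at taper ratio 4 and tends to $1.9$ for deep tapers. Bound (4) gives $1.375$, while (3) is informative only for $n\ge11$.

These are worst-case statements. The instances use widely varying caps and requests, and the manipulator needs foresight. We do not estimate the gains available at a typical station. Part 3 of Theorem 1 identifies when they can occur: an arrival or a cap reduction must ration an EV that was previously fully served.

## VII. Conclusion

This paper studied misreporting in fair online power allocation. With tapering curves and no waiting, Fair-Opap-C has incentive ratio exactly $2-1/n$. Among deterministic policies that guarantee equal shares, truthfulness requires wasting every unused share, and any recycling forces a ratio of at least $2-o(1)$ as $n$ grows. In this class, Fair-Opap-C is therefore an asymptotically least manipulable way to improve on ES. Randomized policies, constant caps, modular stations, and the sharpness of the error term in (3) remain open.

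## Appendix

In a fixed slot, $x_j,y_j$ denote energies at its start, $x_j',y_j'$ those at its end, and $\Delta$ the increment. Since $G_j(z,p)=\min\{z+\Psi_j(z),E_j,z+p\}$, the map $G_j$ is non-decreasing in both arguments. Also, $G_j(z,p)-z$ is non-increasing in $z$. Together these give
$$G_j(z_1,p)-G_j(z_2,p)\le[z_1-z_2]^+. \tag{5}$$

### A. Proof of Proposition 1

Under ES, the reports of $i$ do not affect the other EVs while $i$ is connected in both runs. So $y_i\le x_i$ implies
$$y_i'\le G_i(y_i,C_t/|\mathcal E_t|)\le G_i(x_i,C_t/|\mathcal E_t|)=x_i'.$$
By induction, $y_i\le x_i$ until $i$ leaves in the truthful run, and afterwards $y_i\le E_i=x_i$.

Now take any share-respecting policy. By (5), $y_i'\le G_i(y_i,C_t)\le G_i(x_i,C_t)+[y_i-x_i]^+$. Moreover,
$$G_i(x_i,C_t)-x_i\le n\min\{\psi_i(x_i),C_t/n\}\le n\,\Delta x_i.$$
Therefore
$$[y_i'-x_i']^+\le[y_i-x_i]^++(n-1)\Delta x_i. \tag{6}$$
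Summing over slots gives $y_{i,t}\le nx_{i,t}$. $\square$

### B. Proof of Theorem 1

Let $\omega$ and $\hat\omega$ be the levels (1) in the truthful and manipulated runs. Treat a departed EV as requesting zero. Every EV that has arrived satisfies $x_j'=G_j(x_j,\omega)$ and $y_j'\le G_j(y_j,\hat\omega)$, with equality if it is truthful. There are two kinds of slot.

(i) If $\hat\omega\le\omega$, then $y_j'-x_j'\le G_j(y_j,\omega)-G_j(x_j,\omega)$. By (5), no lead increases.

(ii) If $\hat\omega>\omega$, then $\omega$ is finite and the truthful run delivers the whole cap. So $\sum_j(y_j-x_j)$ does not increase. For truthful $j$ we have $x_j'-y_j'\le G_j(x_j,\omega)-G_j(y_j,\omega)$, so its lag does not increase.

*1) Coalitions.* The total lead equals $\sum_j(y_j-x_j)+\sum_j[x_j-y_j]^+$. It does not increase in case (i). In case (ii) it increases by at most the growth in the lags of $\mathcal K$, which is at most $\sum_{i\in\mathcal K}\Delta x_i$. Summing proves part 2.

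*2) Upper bound.* For a single manipulator $i$, put
$$\Phi=y_i-x_i+\sum_{j\ne i}[y_j-x_j]^+=\sum_j(y_j-x_j)+\sum_{j\ne i}[x_j-y_j]^+.$$
Then $\Phi$ starts at zero, does not increase in case (ii), and increases by at most $\Delta y_i-\Delta x_i$ in case (i).

Suppose $g=y_{i,T}-x_{i,T}>0$, so that $x_{i,T}<E_i$. Let $t_0<T$ be the last time with $y_{i,t_0}\le x_{i,t_0}$, and put $X=x_{i,t_0}$.

Consider a slot $t\le T$ of kind (i) with $\Delta y_i>\Delta x_i$. Since $\psi_i$ is non-increasing, $y_i<x_i$. Hence $y_i'\le x_i'$ and $t\le t_0$. The truthful EV does not finish in this slot, so $\Delta x_i=\min\{\Psi_i(x_i),\omega\}$ and
$$\Delta y_i\le\min\{\Psi_i(y_i),\omega\}\le\kappa\,\Delta x_i.$$
Thus $\Delta\Phi\le(1-1/\kappa)\Delta y_i$. Summing over these slots,
$$g\le\Phi_T\le(1-1/\kappa)\,y_{i,t_0}\le(1-1/\kappa)X. \tag{7}$$
Summing (6) from $t_0+1$ to $T$ gives $g\le(n-1)(x_{i,T}-X)$. If $\kappa=1$, (7) rules out any gain. Otherwise
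$$x_{i,T}\ge g\Big(\frac{\kappa}{\kappa-1}+\frac1{n-1}\Big),$$
which is (2).

With untruncated requests the maps $G_j$ are unchanged. In case (ii), $\Phi$ may now grow by the undelivered energy. Its total $D$ is added to the right side of (7), and the same calculation applies to $g-D$.

*3) Tightness.* Let $\kappa>1$, and put $L=1/(2\kappa)$, $Y=1/2-L$, and $\lambda=Y/(n-1)$. EV $i$ has curve $\max\{L,1/2-z\}$ and a large demand. The other $n-1$ EVs have curve 1 and demand $1+Y+\lambda$. All connect in slot 1.

- Slot 1 has cap $nY$. In the truthful run each EV receives $Y$. In the manipulated run $i$ reports 0, and each other EV receives $Y+\lambda$. From then on $i$ is truthful.
- Slot 2 has cap $n$. EV $i$ reaches $1/2$ in both runs. The others leave in the manipulated run and lack $\lambda$ in the truthful run.
- The next $M$ slots have cap $n\lambda/M\le L$. In total $i$ receives $\lambda$ in the truthful run and $n\lambda$ in the manipulated run.

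The ratio is $(1/2+n\lambda)/(1/2+\lambda)$, which equals the right side of (2). Letting $\kappa\to\infty$ gives $2-1/n$.

*4) No gain.* Suppose the slots in which $i$ is rationed form an initial segment of its truthful session. In each of them $\Delta x_i=\omega$, so case (i) gives $\Delta y_i\le\Delta x_i$. Hence $\Phi\le0$ and $y_i\le x_i$ throughout that segment. Afterwards $x_i'=G_i(x_i,\infty)$, and monotonicity preserves $y_i\le x_i$. Finally, if no EV arrives and the cap never falls, then truthful requests are non-increasing and $\omega$ is non-decreasing. A fully served EV then stays fully served. $\square$

### C. Proof of Theorem 2

Fix a share-respecting policy and put $\gamma=\rho-1$. A *fast* EV has $\Psi\equiv1$ and $E=\infty$. A *free slot* has cap $n$, so all requests in it are met. We use two facts repeatedly.

- If every connected EV requests at least the equal share, each receives exactly that share.
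- Changing curves or demands does not alter a run up to slot $t$, provided the requests, absorbed energies, and departures up to $t$ stay the same.

The first lemma shows that leads of other EVs can be collected.

**Lemma 1 (Collecting leads).** Consider a manipulation by EV $i$ up to slot $t$, with $E_i=\infty$. Write $x_j,y_j$ for the energies after that slot, and let $X=\max\{x_i,y_i\}$. Let $\mathcal K$ be a set of other EVs, connected in both runs. Suppose each $k\in\mathcal K$ has $E_k=\infty$ and a curve with constant value $h_k$ on $[\min\{x_k,y_k\},\infty)$. Then, for every $\lambda>0$,
$$\sum_{k\in\mathcal K}\min\{[y_k-x_k]^+,\lambda\}\le\gamma\,(X+1+\lambda). \tag{8}$$

*Proof.* Discard from $\mathcal K$ the EVs without a positive lead. Put $\lambda_k=y_k-x_k$, and let $S$ be the left side of (8). We extend the instance, with no further arrivals and with $i$ truthful from now on.

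Let $Z=X+\Psi_i(X)\le X+1$. For $0<\varepsilon\le\Psi_i(X)$, redefine $\Psi_i(z)=\max\{\varepsilon,Z-z\}$ for $z\ge X$. This preserves Assumption 1. Replace each infinite demand outside $\mathcal K\cup\{i\}$ by a finite one large enough to leave the past unchanged.

Append $N$ free slots. For large $N$, chosen independently of $\varepsilon$, all EVs outside $\mathcal K\cup\{i\}$ leave in both runs. Also $i$ reaches $Z$ in both runs, since it gains at least $\Psi_i(X)$ per slot below $X$ and passes from $[X,Z)$ to at least $Z$ in one slot. Each slot takes it from $z$ to at most $\max\{Z,z+\varepsilon\}$. It therefore ends in $[Z,Z+N\varepsilon]$ in both runs.

Give each $k\in\mathcal K$ the demand $x_k+Nh_k+\lambda$, with $N$ large enough that this exceeds $y_k+1$. After the free slots, $k$ lacks $\lambda$ in the truthful run and $[\lambda-\lambda_k]^+$ in the manipulated run.

Now append $M$ slots with cap $c=(|\mathcal K|+1)\lambda/M$, where $M$ is so large that $c\le\varepsilon$ and $c\le h_k$ for all $k$. In the truthful run every EV requests at least the equal share $\lambda/M$ in each slot. So $i$ receives $\lambda$ in total.

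In the manipulated run, an EV that requests less than the equal share is requesting its remaining demand, and it leaves after that slot. The whole cap is therefore delivered in all but at most $|\mathcal K|$ slots. So $i$ receives at least
$$(|\mathcal K|+1)\lambda-\sum_k[\lambda-\lambda_k]^+-|\mathcal K|c=\lambda+S-|\mathcal K|c.$$
Hence
$$\rho\ge\frac{Z+\lambda+S-|\mathcal K|\varepsilon}{Z+\lambda+N\varepsilon}.$$
Letting $\varepsilon\to0$ proves (8). $\square$

The second lemma uses the standard device of changing agents one at a time to find a pivotal one.

**Lemma 2 (A first lead).** If the policy recycles, there is a manipulation by a fast EV $i$ after which, at some slot $t$, another EV $j$ has a lead $\delta>0$. Moreover, $E_j=\infty$, and $\Psi_j$ has a constant value $h\ge\delta$ on $[x_{j,t},\infty)$.

*Proof.* Let $t$ be the earliest slot, over all instances, in which a truthful run recycles. Take such an instance, stop it after slot $t$, and let $j$ receive more than $C_t/|\mathcal E_t|$. Replace the other EVs of $\mathcal E_t$, one at a time, by fast EVs with the same arrival slots.

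By minimality of $t$ and induction over slots, each resulting run follows ES before slot $t$ and has the original connected sets through slot $t$. In particular, $j$ starts slot $t$ with the same energy $z_0$ in all of them.

In the last instance all other EVs request $1>C_t/|\mathcal E_t|$, so $j$ receives at most $C_t/|\mathcal E_t|$. Thus the replacement of some EV $i$ lowers the allocation of $j$ in slot $t$ by some $\delta>0$. Take the instance just after this replacement, and let $i$ manipulate by sending the requests it made just before it.

Finally, give $j$ the curve $z\mapsto\psi_j(\min\{z,z_0\})$ and infinite demand. This preserves Assumption 1 and both runs through slot $t$. Its constant value is $h=\psi_j(z_0)\ge\delta$. $\square$

Applying Lemma 1 with $\mathcal K=\{j\}$ gives $\gamma>0$. For the remaining claims, assume $n\ge3$ and $\gamma<1$, since otherwise they are immediate.

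*1) A family of instances.* Let $\mathcal J$ be a set of $q=n-2$ new EVs. For an integer $T\ge1$, put
$$\eta=\frac{\delta}{(n-1)T}.$$
For each $\mathcal A\subseteq\mathcal J$, extend the instance of Lemma 2 to an instance $I(\mathcal A)$ in three stages. The *first manipulation* is that of Lemma 2, with $i$ truthful after slot $t$.

*Clearing.* Give $i$ the curve $\min\{1,\max\{\eta,t+1-z\}\}$, which equals 1 on $[0,t]$. Give the EVs other than $i$ and $j$ finite demands that leave the past unchanged. Append $N\ge\max\{t+1,1/h\}$ free slots, enough for those EVs to leave in both runs. This $N$ is independent of $T$ and $\mathcal A$. From the end of this stage, $i$ requests $\eta$ in both runs. Set $E_j=y_{j,t}+Nh$. Then $j$ leaves under the first manipulation and lacks $\delta$ in the truthful run.

*Spreading.* The EVs of $\mathcal J$ connect. Those in $\mathcal A$ are fast. The others are *slow*, with constant curve $\eta$ and demand $nT\eta$. This stage has $nT$ slots with cap $(n-1)\eta$.

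In the truthful run $n$ EVs are connected, and each requests at least the equal share throughout, because $\eta\le\delta\le h$. Each receives $(n-1)T\eta=\delta$ in total. So $j$ leaves at the end of the stage, and every slow EV lacks $T\eta$.

Under the first manipulation $n-1$ EVs are connected, and each receives $\eta$ per slot. So the slow EVs leave at the end of the stage.

*Probing.* There follow $T$ slots with cap 1. In the truthful run, each slow EV requests and receives $\eta\le1/(n-1)$ in all $T$ slots. Let $W_k(\mathcal A)$ be the energy that $k\in\mathcal A$ receives during this stage in the truthful run.

In both runs the final energy of $i$ is at most
$$t+1+(N+(n+1)T)\eta\le B:=t+N+3,$$
which does not depend on $T$. There are finitely many pairs $(k,\mathcal A)$. We may therefore let $T\to\infty$ along a subsequence on which every $W_k(\mathcal A)/T$ converges, to $w_k(\mathcal A)$ say.

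**Lemma 3 (The dilemma).** For all $\mathcal A\subseteq\mathcal J$ and $k\in\mathcal A$,
$$w_k(\mathcal A)\ge\frac1{|\mathcal A|+1},\qquad\sum_{k\in\mathcal A}w_k(\mathcal A)\le1. \tag{9}$$
For all $l\in\mathcal A$ and $\lambda>0$, writing $\mathcal A'=\mathcal A\setminus\{l\}$,
$$\sum_{k\in\mathcal A'}\min\{[w_k(\mathcal A')-w_k(\mathcal A)]^+,\lambda\}\le\gamma\,(w_l(\mathcal A)+\lambda). \tag{10}$$

*Proof.* The second inequality in (9) is the cap constraint. Under the first manipulation, only $i$ and $\mathcal A$ are connected during probing. So $k$ receives at least $T/(|\mathcal A|+1)$ there, and its final lead $\Lambda$ is at least $T/(|\mathcal A|+1)-W_k(\mathcal A)$.

If $\Lambda>0$, Lemma 1 with $\mathcal K=\{k\}$ and $\lambda=\Lambda$ gives $\Lambda\le\gamma(B+1+\Lambda)$. Since $\gamma<1$, this bounds $\Lambda$ independently of $T$. Dividing by $T$ proves the first inequality in (9).

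For (10), use a different manipulation of $I(\mathcal A)$. EV $i$ is truthful, and the fast EV $l$ reports $\eta$ in every slot. To the policy, the resulting run is identical to the truthful run of $I(\mathcal A')$ through the end of probing.

Each $k\in\mathcal A'$ thus ends with lead $[W_k(\mathcal A')-W_k(\mathcal A)]^+$. EV $l$ ends with energy $\delta+W_l(\mathcal A)$ when truthful and $nT\eta\le2$ when manipulating. Apply Lemma 1 to $l$, with $\mathcal K=\mathcal A'$, $X\le W_l(\mathcal A)+2$, and threshold $\lambda T$. Divide by $T$ and take the limit. $\square$

*2) General policies.* Bound (3) is trivial for $n\le10$, so let $n\ge11$. Put $s=\lfloor\sqrt{n-1}\rfloor$, $m=q-s\ge1$, and $b_a=1/(a+1)$.

Start from $\mathcal A_q=\mathcal J$. For $a=q-1,\dots,m$, obtain $\mathcal A_a$ from $\mathcal A_{a+1}$ by removing an EV $l$ with the smallest $w_l(\mathcal A_{a+1})$. By (9), this value is at most $b_a\le b_m$.

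For $k\in\mathcal A_m$, put $v_k^a=\min\{w_k(\mathcal A_a),b_m\}$. By (9), $v_k^a\in[b_q,b_m]$ and $v_k^m=b_m$. With $\lambda=b_m-b_q$, we therefore have
$$v_k^a-v_k^{a+1}\le\min\{[w_k(\mathcal A_a)-w_k(\mathcal A_{a+1})]^+,\lambda\}.$$
Summing (10) over the $s$ removals gives
$$mb_m-\sum_{k\in\mathcal A_m}v_k^q\le\gamma s\,(2b_m-b_q).$$
Each of the $s$ removed EVs has $w_l(\mathcal J)\ge b_q$, so the sum on the left is at most $1-sb_q$. The left side is thus at least $sb_q-b_m$.

Put $u=s/(n-1)$, so that $b_q/b_m=1-u$. Dividing by $sb_m$ gives $1-u-1/s\le\gamma(1+u)$. Since $\gamma<1$,
$$\gamma\ge1-\frac{2s}{n-1}-\frac1s\ge1-\frac3{\sqrt{n-1}}.$$
The last step holds because $\sqrt{n-1}/2\le s\le\sqrt{n-1}$. This proves (3).

*3) Envy-free policies.* Bound (4) is trivial for $q\le5$, so let $q\ge6$. All EVs in $\mathcal A$ make equal requests, so $w_k(\mathcal A)$ has a common value $w(\mathcal A)$.

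Let $a=|\mathcal A'|\ge1$. If $d=w(\mathcal A')-w(\mathcal A)>0$, then (10) with $\lambda=d$ gives $ad\le\gamma w(\mathcal A')$. Hence, whatever the sign of $d$,
$$w(\mathcal A)\ge(1-\gamma/a)\,w(\mathcal A')\ge(1-1/a)^\gamma\,w(\mathcal A'),$$
where the second step is Bernoulli's inequality.

Apply this along a chain of sets from size $m=\lceil q/2\rceil$ to size $q$. With (9) at both ends,
$$\frac1q\ge\frac1{m+1}\Big(\frac{m-1}{q-1}\Big)^{\gamma}.$$
Equivalently,
$$(1-\gamma)\ln\frac{q-1}{m-1}\le\ln\frac{m+1}{m-1}+\ln\Big(1-\frac1q\Big).$$
The logarithm on the left is at least $\ln2$. Using $\ln z\le\sqrt z-1/\sqrt z$ for $z\ge1$, the right side is at most
$$\ln\frac{q+2}{q-2}-\frac1q\le\frac4{\sqrt{q^2-4}}-\frac1q\le\frac{3.25}{q}.$$
Since $3.25/\ln2<5$, we obtain $1-\gamma\le5/q$, which is (4). $\square$

### D. Proof of Theorem 3

Let $T$ be large and $\eta=1/T$. EVs $i$ and $j$ have constant curve $\eta$, with $E_i=\infty$ and $E_j=(1+\theta)/2$. The first $T$ slots have cap $\eta$.

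In the truthful run each receives $\eta/2$ per slot, so $j$ then lacks $\theta/2$. In the manipulated run $i$ reports 0 in these slots. EV $j$ receives $(1+\theta)\eta/2$ per slot and leaves after slot $T$.

Next, $n-2$ fast EVs connect, and $\lfloor\theta T/2\rfloor$ slots with cap 1 follow. EV $i$ requests $\eta$ in both runs, and $j$ requests $\eta$ throughout these slots in the truthful run. The power given to each fast EV is constant over these slots. As $T\to\infty$ it tends to
$$\frac1n\Big(1+\frac\theta{n-1}\Big)\Big(1+\frac\theta{n-2}\Big)\qquad\text{and}\qquad\frac1{n-1}\Big(1+\frac\theta{n-2}\Big)$$
in the truthful and manipulated runs, respectively. The quotient of these limits is $(n-1+\theta)/n<1$.

The fast EVs therefore acquire a common lead $\Lambda$ that tends to infinity with $T$, while $i$ has energy at most 1 in both runs. Lemma 1 gives $(n-2)\Lambda\le(\rho-1)(2+\Lambda)$. Letting $T\to\infty$ yields $\rho\ge n-1$. $\square$

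### E. Proof of Theorem 4

The argument for ES in Appendix A uses only the monotonicity of $G_i$ and the fact that the reports of $i$ do not affect others while it is connected. Both hold in the two extended models.

Lemma 1 also remains valid for the instances below. In them the manipulator has a tapering curve, the curves in $\mathcal K$ are constant from the current energies onward, and no EV is waiting when the lemma is applied.

Take $I(\emptyset)$ from Appendix C through the spreading stage, with the first manipulation. Its construction does not require $\gamma<1$. Replace the probing stage by free slots.

*1) Rising curves.* Give each slow EV infinite demand and a curve equal to $\eta$ below $nT\eta$ and to 1 from there on. The earlier stages are unchanged. These $n-2$ EVs reach $nT\eta$ at the end of spreading in the manipulated run, and $T$ slots later in the truthful run. At that later time each has lead $T$.

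*2) Waiting line.* Keep the slow EVs as they are, and let $n-1$ fast EVs arrive just after spreading. In the manipulated run all of them connect at once. In the truthful run one connects, and the other $n-2$ wait $T$ slots for the slow EVs to leave. After $T+1$ free slots, these $n-2$ EVs are connected in both runs and each has lead $T$.

In both cases the energy of $i$ is at most $B+1$. Lemma 1 gives $(n-2)T\le(\rho-1)(B+2+T)$. Letting $T\to\infty$ yields $\rho\ge n-1$. $\square$
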